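# The Search Problems of Quantifier-Free Proofs in Hoare Logic and its Reverse

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid total Hoare triple with a satisfiable precondition has a satisfiable postcondition, and a reverse Hoare triple gives the converse. We ask how hard it is to find the promised state when the triple has a proof. We answer this for deterministic while programs over w-bit words with uninterpreted functions, quantifier-free assertions and an entailment oracle. The proof systems are the total systems of Brotherston, Le, Desai and Oda, adapted to this setting and with the reverse loop rule and reverse trace condition repaired.

In both logics, axiomatic proofs capture exactly polynomial local search (PLS), and cyclic proofs capture exactly its coloured extension (CPLS). In each logic one fixed cyclic proof establishes a specification for which every axiomatic proof, *about any program whatever*, needs at least 2^(w−1) symbols. In reverse Hoare logic, banning nested loops or using the traditional backward variant rule gives exactly PLS ∩ PPADS. Dropping the termination measure, which is sound over words, gives exactly PPADS.

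## 1 Introduction

A total correctness triple {P} C {Q} says that every state satisfying P is taken by C to some state satisfying Q. A triple [P] C [Q] of reverse Hoare logic [6], or incorrectness logic [15], says that every state satisfying Q comes from some state satisfying P. Both are existence statements: given a model of one assertion, there is a model of the other.

Brotherston, Le, Desai and Oda [3] set out two kinds of proof for each logic. An *axiomatic* proof handles a loop by an invariant and a termination measure. A *cyclic* proof executes the program symbolically, unrolls its loops, and links back to earlier judgements, subject to a global condition of infinite descent. They compare the systems through relative completeness and through translations from axiomatic to cyclic proofs.

A proof system for existence statements can also be measured by the complexity of finding the objects that it proves to exist. So we ask:

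> Given a proof of a triple and a model of one of its assertions, how hard is it to find a model of the other? Does it matter whether the proof is cyclic?

We do not require the two states to be joined by an execution, since that cannot in general be checked quickly. The problem therefore does not depend on what the program does. This is an advantage: a difference between two proof systems that is detected in this way cannot be removed by adding auxiliary variables, restructuring loops or choosing another algorithm.

We work over machine words, so that states have bounded size. Assertions are quantifier-free, as is usual in symbolic execution. Otherwise the whole existence statement could be handed to the entailment oracle. Figure 1 gives our answers. Each entry is an upper bound for every provable triple, and some provable triple is complete for it.

| Proof system | Class | Theorem |
|---|---|---|
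| Hoare logic, axiomatic | PLS | 3.2 |
| Reverse Hoare logic, axiomatic | PLS | 3.2 |
| – restricted to programs without nested loops | PLS ∩ PPADS | 3.4 |
| – with backward variants in place of measures | PLS ∩ PPADS | 3.4 |
| – with no measures | PPADS | 3.4 |
| Hoare logic, cyclic | CPLS | 4.3 |
| Reverse Hoare logic, cyclic | CPLS | 5.2 |

*Figure 1. Search problems of the total systems, over words and with quantifier-free assertions.*

PLS and CPLS are the classes of NP search problems associated with the bounded arithmetic theories T¹₂ and T²₂ [4, 12]. So cycles are worth exactly one level of that hierarchy. Section 6 turns this into an unconditional exponential lower bound on proof size.

Section 2 fixes the programming language and the search classes. Section 3 treats axiomatic proofs, and Sections 4 and 5 treat cyclic proofs in the two logics. Section 6 gives the separations, and Section 7 discusses earlier work.

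## 2 Programming language and search problems

Fix a *width* w ≥ 1 and let M = 2^w − 1. Values are the *words* 0, …, M. Expressions E are built from variables, the constants 0, 1, M, the operations +, −, × truncated to this range, and *uninterpreted* function symbols. Conditions and programs are given by

```
B ::= E = E | E ≤ E | ¬B | B ∧ B
C ::= skip | x := E | C; C | if B then C else C | while B do C
```

with the usual deterministic semantics. Since 1 − (E − E′) is the truth value of E ≤ E′, every condition B has an expression ⟨B⟩ for its truth value. Conditional expressions (B ? E : E′) are therefore definable too.

An *interpretation* consists of a width and a function on words for each uninterpreted symbol. *Assertions* are just conditions. We write P ⊨ Q if P implies Q in all states and interpretations, and proofs may use any such entailment. The *ghosts* of C are the variables not occurring in it. We write σ ≈_C τ if the states σ and τ agree on the ghosts of C.

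**Definition 2.1 (Witness).** The triple {P} C {Q} has *source* P and *target* Q. The triple [P] C [Q] has source Q and target P. Given a triple T about C and a state τ satisfying its source, a *witness* is a state σ ≈_C τ satisfying its target. The problem Wit(T) is to find a witness, given w in unary, Boolean circuits for the uninterpreted symbols, and τ.

A proof system *captures* a class K if Wit(T) is in K for every provable T, and is K-complete for some provable T.

Reductions are polynomial-time and many-one. The triple and its proof are fixed, and states are restricted to their finitely many variables.

### Search classes

A *descent* consists of a set of bit strings of bounded length, called *nodes*, a start node, a partial successor function on nodes, and a rank in ℕ that decreases under the successor. Nodes without a successor are *final*. All of these are given by circuits. PLS [10] consists of the total NP search problems that reduce to finding a final node of a descent.

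A *line* has no rank. Instead, a circuit computes a left inverse of the successor, and the start node is not a successor. Lines define PPADS [16] in the same way. Finding a final node of a structure that is both a descent and a line is complete for PLS ∩ PPADS [8, Theorem 2].

Using uninterpreted symbols d, f, g, put

```
D(x)     :=  x = 0 ∨ d(x) ≠ 0
Step₁(x) :=  D(f(x)) ∧ x < f(x)
Step₂(x) :=  D(f(x)) ∧ f(x) ≠ 0 ∧ g(f(x)) = x
Step₃(x) :=  Step₁(x) ∧ Step₂(x)
Sinkᵢ(x) :=  D(x) ∧ ¬Stepᵢ(x).
```

Finding a model of Sink₁, Sink₂ or Sink₃ is complete for PLS, PPADS or PLS ∩ PPADS respectively. For hardness, code the start node by 0 and let f be 0 at final nodes. Where there is a rank, keep only the start and the nodes ranked below it, and put the complement of the rank in the leading bits of the other codes.

For *coloured* PLS, take uninterpreted symbols G, h, u, and abbreviate G(i,a,y) ≠ 0 to G(i,a,y). Think of node a on level i as having a neighbour h(i,a) on level i+1, and as having those colours y for which G(i,a,y) holds. Put

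```
Sol(i,a,y) :=  G(0,0,y)
             ∨ (i < M ∧ G(i+1, h(i,a), y) ∧ ¬G(i,a,y))
             ∨ (i = M ∧ ¬G(M, a, u(a))).
```

This always has a model. If the last two disjuncts never hold, every node on level M has a colour and colours propagate backwards, so node 0 on level 0 has a colour. CPLS consists of the problems that reduce to finding a model of Sol [12; 11, §2.1]. We have padded the numbers of levels, nodes and colours to be equal.

We need two closure properties. Both are implicit in [4, 12], and we give direct proofs.

**Lemma 2.2 (Iteration).** *Let U be a set of strings with a rank and some final elements, all given by circuits. Suppose that finding an element of lower rank than a given non-final element is in PLS. Then finding a final element from a given element is in PLS. Also, PLS is closed under composition.*

*Proof.* Take as nodes the final elements of U and the pairs (p,q), where p is non-final and q is a node of the descent for p. Advance q until it is final. Then move to the element of U that it yields, paired with its start node unless it is final. Rank the nodes lexicographically.

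For composition, let U consist of the input, the answers to the first problem, and the pairs of answers to both, with ranks 2, 1 and 0. ∎

**Lemma 2.3 (Colouring).** *Suppose each node p of a descent has a set Col(p) of strings of a fixed length. Suppose circuits decide membership in Col(p), produce an element of Col(p) when p is final, and map Col(p′) into Col(p) when p′ is the successor of p. Then finding an element of Col(start) is in CPLS.*

*Proof.* We first arrange that colours propagate unchanged. Number the possible colours 0, …, K−1, and take new nodes (p,j) with j < K, starting at (start,0). The colours of (p,j) are:

- the pairs (p,y) with y ∈ Col(p);
- if p has a successor p′, the pairs (p′,y) with y < j and y ∈ Col(p′).

Declare (p,j) final if p is final or j ∈ Col(p′). In both cases we can compute one of its colours. Otherwise its successor is (p,j+1), or (p′,0) if j = K−1. Since j ∉ Col(p′), every colour of this successor is a colour of (p,j). The rank K·rank(p) + K−1−j decreases.

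Now code the new nodes and colours by words, with the start as 0 and with M exceeding every rank. Call a word a *live on level i* if it codes a node that is final or has rank below M−i. Let G(i,a,y) hold if a is not live on level i or y is a colour of a. Let h(i,a) be the successor of a if there is one, and a otherwise. Let u(a) be the computed colour if a is final, and 0 otherwise.

The start is live on level 0, the map h preserves liveness, and live nodes on level M are final. So the last two disjuncts of Sol never hold, and any model of Sol gives a colour of the start. ∎

## 3 Hoare logic and reverse Hoare logic

Figure 2 gives the axiomatic rules. Total Hoare logic THL uses the first group. Total reverse Hoare logic TRHL uses the second group with (Meas). The systems TRHL_var and TRHL_bare use (Var) and (Bare), respectively, in place of (Meas).

```
(Skip)      {P} skip {P}
(:=)        {P[E/x]} x := E {P}
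(Seq)       {P} C₁ {R},  {R} C₂ {Q}         ⟹  {P} C₁;C₂ {Q}
(⊨)         P′ ⊨ P,  {P} C {Q},  Q ⊨ Q′     ⟹  {P′} C {Q′}
(Sub)       {P} C {Q}                       ⟹  {Pθ} C {Qθ}
(If)        {P∧B} C₁ {Q},  {P∧¬B} C₂ {Q}    ⟹  {P} if B then C₁ else C₂ {Q}
(Inv-Total) {P∧B∧t=n} C {P∧t<n}             ⟹  {P} while B do C {P∧¬B}

(RSkip)     [P] skip [P]
(R:=)       [P] x := E [P[e/x] ∧ x=E[e/x]]
(RSeq)      [P] C₁ [R],  [R] C₂ [Q]         ⟹  [P] C₁;C₂ [Q]
(R⊨)        P ⊨ P′,  [P] C [Q],  Q′ ⊨ Q     ⟹  [P′] C [Q′]
(RSub)      [P] C [Q]                       ⟹  [Pθ] C [Qθ]
(RDisj)     [P₁] C [Q₁],  [P₂] C [Q₂]       ⟹  [P₁∨P₂] C [Q₁∨Q₂]
(RIf1)      [P∧B] C₁ [Q]                    ⟹  [P∧B] if B then C₁ else C₂ [Q]
(RIf2)      [P∧¬B] C₂ [Q]                   ⟹  [P∧¬B] if B then C₁ else C₂ [Q]

(Meas)      [R∧B∧t<n] C [R∧¬P∧t=n]          ⟹  [P] while B do C [R∧¬B]
(Var)       [R(n)∧B] C [R(n+1)∧n<M]         ⟹  [R(0)] while B do C [R(e)∧¬B]
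(Bare)      [R∧B] C [R∧¬P]                  ⟹  [P] while B do C [R∧¬B]
```

*Figure 2. Axiomatic rules. Here e and t are arbitrary expressions, n is a fresh variable, and θ is a simultaneous substitution involving only ghosts of C.*

The rules differ from those of [3] in three ways.

First, the assignment axioms of [3] name the overwritten value by a fresh variable, which acts as an existential quantifier. We use Hoare's backward axiom in THL. In (R:=) we let the prover supply the overwritten value as an expression e, and we say that e *undoes* the assignment.

Second, we admit (Sub) in THL.

Third, the total reverse loop rule printed in [3] concludes [P] while B do C [P∧¬B], which holds with no iterations at all. Rule (Meas) repairs this by distinguishing the starting states P from the invariant R, as the proof of the reverse translation lemma in [3] also does. It is sound by induction on t.

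Rule (Var) is the backward variant rule of [6, 15], with e witnessing its existential quantifier. Rule (Bare) is unsound over ℕ, but Lemma 3.3 shows that it is sound over words.

### 3.1 Proofs with termination measures

**Lemma 3.1.** *If T is provable in THL, TRHL or TRHL_var, then Wit(T) is in PLS.*

*Proof.* We use induction on the proof. Let τ satisfy the source of T, and write ≈ for agreement on the ghosts of its program.

**Case (Skip), (RSkip), (:=), (R:=):** The witness is τ for the first two, τ[x ↦ E] for the third and τ[x ↦ e] for the fourth.

**Case (⊨), (If), (R⊨), (RDisj), (RIf1), (RIf2):** By evaluating assertions, find a premise whose source holds at τ. Any witness for it is a witness for T.

**Case (Sub), (RSub):** Let τθ be the state giving each variable z the value of zθ at τ. It satisfies the source of the premise. Given a witness σ′ for τθ, obtain σ by resetting the substituted variables to their values in τ. Then σ ≈ τ. As θ involves only ghosts, σθ = σ′, so σ satisfies the target of T.

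**Case (Seq), (RSeq):** Use closure under composition.

**Case (Inv-Total):** Apply Lemma 2.2 to the states σ ≈ τ satisfying P, ranked by t and final when B fails. From a non-final σ, set n to the value of t, find a witness for the premise, and reset n. Since n is a ghost, the result has lower rank.

**Case (Meas):** Do the same with the states satisfying R, final when P holds.

**Case (Var):** Use the pairs (σ,k) with σ ≈ τ and σ ⊨ R(k), ranked by k and final when k = 0. Start with k equal to the value of e. From k > 0, use the premise with n = k−1. ∎

**Theorem 3.2.** *Over words and with quantifier-free assertions, THL and TRHL both capture PLS.*

*Proof.* Only hardness remains. In THL, the invariant D(x) and measure M−x prove

```
{x = 0}  while Step₁(x) do x := f(x)  {Sink₁(x)}.
```

In TRHL the program must run from a sink to 0, and f cannot be inverted. We instead visit every element of D, proving

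```
[Sink₁(x)]  while x ≠ 0 do ( x := x−1; while ¬D(x) do x := x−1 )  [x = 0].
```

Apply (Meas) with invariant D(x), starting states Sink₁(x) and measure M−x. Writing m for M−n, the premise is equivalent to

```
[D(x) ∧ x > m]  x := x−1; while ¬D(x) do x := x−1  [D(x) ∧ Step₁(m) ∧ x = m].
```

For the inner loop, take the measure M−x and

```
R′ := Step₁(m) ∧ m ≤ x ∧ x < f(m),        P′ := R′ ∧ D(x+1).
```

Undo both decrements by x+1. Under R′ this addition is not truncated.

If R′ ∧ ¬P′ holds, then D(x+1) fails while D(f(m)) holds, so x+1 < f(m). Thus x+1 satisfies R′ and the inner guard, and has smaller measure. So (Meas) proves the inner loop from P′ to R′ ∧ D(x), and the required postcondition entails the latter. Finally, P′ entails D(x+1) ∧ x+1 > m, which deals with the first decrement. ∎

### 3.2 Other loop rules for reverse Hoare logic

The last proof uses n to remember, throughout an inner loop, where the current outer iteration will end. Without this device, a reverse proof gives a line.

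**Lemma 3.3.** *Suppose that T = [P₀] C [Q₀] is provable (i) in TRHL_bare, (ii) in TRHL_var, or (iii) in TRHL, where C has no nested loops. Then T is valid in every interpretation, and Wit(T) is in PPADS.*

*Proof.* First eliminate (RSub), topmost instances first. To do so, rename the variables n of the loop rules above the instance, and apply θ throughout that subproof. Since θ involves only ghosts, rule instances and entailments are preserved. By renaming, we may also assume that all rule instances for a given loop L use one variable n_L, which occurs only in the proofs of their premises.

A *point* is the head of a loop, or a position before, between or after the statements of a block. Here a block is C, a branch or a loop body. Fix τ ⊨ Q₀. A *configuration* is a point together with a state σ ≈_C τ.

In case (ii) a configuration also has a counter for each loop whose head or body contains the point. The counter is set to 0 on entering the loop, incremented at the end of the body, and discarded on exit. In all cases, execution is a deterministic transition function on configurations.

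For each judgement in the proof, attach its precondition and postcondition to the points before and after its program. For each loop rule, attach R to the loop head. Call a configuration *certified* if it satisfies some assertion attached to its point, reading n_L as follows.

- In case (ii), n_L is the counter of L.
- In case (iii), n_L is the value that the measure of the relevant instance of (Meas) will have at the end of the current run of the body. This is computable in polynomial time because the body has no loops. It is unchanged by transitions within the body.

We claim that a certified configuration either is at the initial point and satisfies P₀, or has a certified predecessor that we can compute. Consider the assertion that certifies it.

**Case of a postcondition:** Move up the proof through (R⊨), (RDisj) and right premises of (RSeq), always choosing a premise whose postcondition holds. We reach the rule for the preceding statement. The predecessor is:

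- for (RSkip), the same state before the statement;
- for (R:=), the state σ[x ↦ e] before the statement;
- for a conditional, the same state at the end of the branch;
- for a loop, the same state at the head, with counter e in case (ii).

**Case of a precondition:** Move down through (R⊨), (RDisj) and left premises of (RSeq). The precondition stays true. If we reach the root, we are at the initial point and P₀ holds. If we reach a right premise of (RSeq), the assertion is also a postcondition at this point, and the previous case applies. Otherwise we reach the premise of a rule for a conditional or a loop. Then the same state, before the conditional or at the loop head, is a certified predecessor.

**Case of a loop head:** For (Bare) and (Meas), take the point before the loop if the rule's P holds, and the end of the body otherwise. For (Var), take the point before the loop if the counter is 0. If it is k+1, take the end of the body with counter k.

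This proves the claim. The certified configurations now form a line. It starts from τ at the end of C, and its final nodes are those at the initial point. Its successor function is the predecessor just constructed, and the program's transition function is a left inverse. The start has no transition, so it is not a successor. Hence Wit(T) is in PPADS.

The path from the start of a line cannot repeat a node. There are finitely many configurations, so it reaches a final node. Read backwards, it is an execution from P₀ to τ. ∎

**Theorem 3.4.** *Over words and with quantifier-free assertions, TRHL_bare captures PPADS. Both TRHL_var and the restriction of TRHL to programs without nested loops capture PLS ∩ PPADS.*

*Proof.* The upper bounds are Lemmas 3.1 and 3.3. For hardness, consider

```
[Sinkᵢ(x)]  while x ≠ 0 do x := g(x)  [x = 0].
```

Take the invariant D(x) and undo the assignment by f(x). For i = 2 this is a proof by (Bare). For i = 3 it is a proof by (Meas), with measure M−x.

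For (Var) the number of iterations must be known, so we add a clock:

```
[Sink₃(x)]  while c ≠ 0 do ( c := c−1; x := (c < x ∧ g(x) = c ? c : x) )  [c = 0 ∧ x = 0].
```

Take e = M and R(n) := c = M−n ∧ I(c,x), where

```
I(c,x) :=  D(x) ∧ (x < c → Sink₃(x)) ∧ (c < x → g(x) < c).
```

Then I(0,0) holds. Also I(M,x) entails Sink₃(x), since Step₃(M) is false.

Undo the assignment to x by (x = c ∧ Step₃(x) ? f(x) : x), and the assignment to c by c+1. Suppose I(c,x) and c < M. If x = c and Step₃(x) holds, then the assignment takes f(x) to x, and I(c+1,f(x)) holds. Otherwise the last conjunct of I shows that the assignment fixes x, and I(c+1,x) holds. This proves the premise of (Var). ∎

## 4 Cyclic proofs in Hoare logic

The cyclic rules are those of [3]. They consist of (Skip), (⊨), (Sub) and the following *symbolic execution* rules. Here x′ is fresh, L abbreviates while B do C, sequencing is associative, and a program may be given a trailing skip.

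```
(CSkip)  {P} C′ {Q}                            ⟹  {P} skip; C′ {Q}
(C:=)    {P[x′/x] ∧ x=E[x′/x]} C′ {Q}          ⟹  {P} x := E; C′ {Q}
(CIf)    {P∧B} C₁;C′ {Q},  {P∧¬B} C₂;C′ {Q}    ⟹  {P} if B then C₁ else C₂; C′ {Q}
(CInv)   {P∧¬B} C′ {Q},  {P∧B} C;L;C′ {Q}      ⟹  {P} L; C′ {Q}
```

**Definition 4.1 (Cyclic proof).** A *pre-proof* is a finite derivation in which each open leaf has a backlink to an inner vertex with the same triple. Its edges are the backlinks and the steps from a conclusion to a premise. Each edge carries a substitution θ. This is the rule's own substitution at a substitution rule, [E/x, x/x′] at (C:=), and the identity elsewhere.

Fix a finite set of expressions. Consider an edge that leaves a vertex with source A. A *trace* may pass along it from s to s′ if A ⊨ s′θ ≤ s, and it *progresses* there if A ⊨ s′θ < s.

A pre-proof is a *cyclic proof* if every infinite path contains infinitely many symbolic execution rules and has a tail carrying a trace that progresses infinitely often.

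These are Simpson's traces [18], as used in [3], with entailment in place of syntactic occurrence. A *position* is a pair (v,τ), where v is a vertex and τ satisfies its source.

**Lemma 4.2.** *For each position (v,τ), either v is an axiom and τ is a witness, or we can find an edge from v to some v′ such that (v′,τθ) is a position. In the second case, any witness for (v′,τθ) can be converted to a witness for (v,τ). All this takes polynomial time.*

*Proof.* The axiom and backlinks are immediate, and (Sub) is as in Lemma 3.1.

**Case (⊨), (CSkip), (CIf), (CInv):** Choose a premise whose precondition holds at τ. Its program has no new variables, so a witness needs no conversion.

**Case (C:=):** The state τθ satisfies the precondition of the premise. Given a witness for it, reset x′ to τ(x′). As x′ is fresh, the result still satisfies Q. It agrees with τ on the ghosts of x := E; C′. ∎

**Theorem 4.3.** *Over words and with quantifier-free assertions, cyclic THL captures CPLS.*

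*Proof.* We use the ranking theorem for size-change termination [13, 1]. Take a finite graph whose edges carry inequalities s′ ≤ s and s′ < s between finitely many values at their two ends. Suppose every infinite path has a tail with an infinitely progressing trace. The theorem gives a function from a vertex and its values to tuples of a fixed length. It decreases lexicographically along every edge whose inequalities hold. Each tuple consists of constants and some of the values, selected by comparing the values.

For a fixed proof this function is computable in polynomial time. So it ranks the positions, which form a descent under the successor of Lemma 4.2. Colour each position by its witnesses. Lemma 2.3 now puts Wit(T) in CPLS.

For hardness, let Scan be the program

```
while i < M ∧ ¬G(i+1, h(i,a), y) do
    ( if y < M then y := y+1 else ( a := h(i,a); i := i+1; y := 0 ) );
y := (i = M ? u(a) : y).
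```

We prove

```
{i = 0 ∧ a = 0 ∧ y = 0}  Scan  {Sol(i,a,y)}.                              (1)
```

Take ghosts k, z, m, b, and write z⁺ for h(k,z). All backlinks will point to {A} Scan {Q}, where

```
A :=  i = k ∧ a = z ∧ y = m ∧ b = 1
Q :=  b = 1 ∧ ( Sol(i,a,y) ∨ G(k,z,y) ∨ (y < m ∧ G(k+1,z⁺,y)) ).
```

Triple (1) follows from this by (Sub) with [0/k, 0/z, 0/m, 1/b] and by (⊨), because G(0,0,y) entails Sol(i,a,y). Now apply (CInv).

On the exit branch, execute the last assignment. If i = M, then y = u(z), so either G(k,z,y) or the third disjunct of Sol holds. If i < M, then G(k+1,z⁺,y) holds, so either G(k,z,y) or the second disjunct holds. The branch closes by (⊨) and (Skip).

On the other branch, the precondition entails

```
H :=  b = 1 ∧ k < M ∧ ¬G(k+1,z⁺,m),
```

which mentions only ghosts. Apply (CIf) and execute the assignments. The two resulting preconditions entail Aθ₁ and Aθ₂ respectively, where

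```
θ₁ = [ m+1/m,  ⟨H ∧ m<M⟩/b ]
θ₂ = [ k+1/k,  z⁺/z,  0/m,  ⟨H ∧ m=M⟩/b ].
```

The ghost b carries H into the postcondition. Up to equivalence,

```
Qθ₁ =  H ∧ m < M ∧ ( Sol(i,a,y) ∨ G(k,z,y) ∨ (y ≤ m ∧ G(k+1,z⁺,y)) )
Qθ₂ =  H ∧ m = M ∧ ( Sol(i,a,y) ∨ G(k+1,z⁺,y) ).
```

Under H, the assertion G(k+1,z⁺,y) implies y ≠ m. So both formulas entail Q, and both branches close by (⊨), (Sub) and a backlink.

Every cycle contains (CInv). The trace M−k is preserved everywhere and progresses at θ₂. A path that meets θ₂ only finitely often has a tail on which M−m progresses at each θ₁. So we have a cyclic proof. ∎

**Remark 4.4.** Suppose all vertices of a cyclic proof have the same postcondition, as they do in the Hoare logic translation of [3]. Then every final position already satisfies it, so finding a model is in PLS. The extra strength therefore depends on letting the postcondition vary around a cycle. In the proof of (1), this stands in for the quantified invariant

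```
∀c. ( G(i,a,c) ∨ (c < y ∧ G(i+1,h(i,a),c)) ) → G(0,0,c).
```

## 5 Cyclic proofs in reverse Hoare logic

The rules are (RSkip), (R⊨), (RSub), (RDisj) and the symbolic execution rules below. They are those of [3], with an expression e for the overwritten value as before.

```
(CRSkip)  [P] C′ [Q]                   ⟹  [P] skip; C′ [Q]
(CR:=)    [P[e/x] ∧ x=E[e/x]] C′ [Q]   ⟹  [P] x := E; C′ [Q]
(CRIf1)   [P∧B] C₁;C′ [Q]              ⟹  [P∧B] if B then C₁ else C₂; C′ [Q]
(CRIf2)   [P∧¬B] C₂;C′ [Q]             ⟹  [P∧¬B] if B then C₁ else C₂; C′ [Q]
(CRInv1)  [P∧¬B] C′ [Q]                ⟹  [P] L; C′ [Q]
(CRInv2)  [P∧B] C;L;C′ [Q]             ⟹  [P] L; C′ [Q]
```

Cyclic proofs are defined by Definition 4.1, so the inequalities of a trace are now justified by *postconditions*. This departs from [3]. Preconditions cannot serve, because an unsatisfiable one would justify any cycle, and we could prove [false] while true do skip [true].

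**Lemma 5.1.** *Lemma 4.2 also holds for the reverse rules.*

*Proof.* The axiom, (R⊨), (RSub) and (RDisj) are as in Lemma 3.1. At a symbolic execution rule the postcondition is unchanged, so τ gives a position at the premise. At (CR:=), convert a witness σ to σ[x ↦ e]. At the other rules no conversion is needed. ∎

In both lemmas, a witness joined to τθ by an execution is converted to a witness joined to τ by an execution. So both cyclic systems are sound, by induction on the rank of a position.

**Theorem 5.2.** *Over words and with quantifier-free assertions, cyclic TRHL captures CPLS.*

*Proof.* The upper bound follows as in Theorem 4.3, using Lemma 5.1.

For hardness, let Run be the program

```
while i < M do
    ( a := (j = i ? h(j,a) : a);  j := (j = i ? j+1 : j);  i := i+1 );
a := 0;  y := 0.
```

It waits until the clock i reaches level j, follows h from there, and then erases its data. We prove

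```
[Sol(j,a,y)]  Run  [F],     where F := i = M ∧ j = M ∧ a = 0 ∧ y = 0.      (2)
```

Take ghosts k and z, again write z⁺ for h(k,z), and put

```
R(k,z) :=  i = k ∧ ( (j ≥ k ∧ Sol(j,a,y)) ∨ (j = k ∧ a = z ∧ G(k,z,y)) ).
```

The backlink will point to

```
[R(k,z) ∧ k < M]  Run  [F ∧ k < M].                                       (3)
```

Since R(0,0) entails Sol(j,a,y), triple (2) follows from (3) by (RSub) and (R⊨).

Apply (CRInv2) to (3). Execute the body, undoing the assignments to a, j and i respectively by

```
(j = k ? z : a),        (Sol(j,a,y) ? j : k),        k.
```

We claim that R(k+1,z⁺) ∧ k < M entails the resulting precondition. Take a state satisfying it, and undo the assignments from last to first. We must reach a state satisfying R(k,z) that the body takes back to the given one.

**Case Sol(j,a,y) holds:** Here j > k, so undoing changes only i, to k. The result satisfies the first disjunct of R(k,z), and on it the body only increments i.

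**Case Sol(j,a,y) fails:** Here j = k+1, a = z⁺ and G(k+1,z⁺,y) holds. Undoing gives i = j = k and a = z, and the body takes this state back to the given one. If G(k,z,y) holds, we have the second disjunct of R(k,z). If not, then Sol(k,z,y) holds, and we have the first.

By (R⊨), it remains to prove [R(k+1,z⁺) ∧ k < M] Run [F ∧ k < M]. Use (R⊨) and (RDisj) to split k < M, on both sides, into k+1 < M and k = M−1.

The first part is the instance of (3) under [k+1/k, z⁺/z]. Close it by (RSub) and a backlink.

In the second part, apply (CRInv1). Then undo a := 0 by z⁺ and y := 0 by u(z⁺). A state satisfying F is undone to one with i = j = M, a = z⁺ and y = u(z⁺). This satisfies R(M,z⁺), since either G(M,a,y) or the third disjunct of Sol holds. The branch closes by (R⊨) and (RSkip).

The only cycle contains (CRInv2), and the trace M−k progresses at its instance of (RSub). ∎

## 6 Separations

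Say that a triple *solves* an assertion S if its target is S, up to the names of variables, and its source is a conjunction of equations setting distinct variables to 0 or M. Nothing is assumed about its program. Triples (1) and (2) solve Sol, and their cyclic proofs do not depend on w.

A *proof at width w* may use numerals for all words, and its entailments need hold only at that width. Its *size* is the number of symbols in its judgements and in the expressions and substitutions used by its rules.

**Theorem 6.1.** *Every quantifier-free axiomatic proof at width w, in THL, TRHL or TRHL_var, of a triple that solves Sol has size at least 2^(w−1).*

*Proof.* The adversary is adapted from Thapen's resolution width bound for CPLS [20].

A *table* ρ is a finite set of entries, each giving the value of an uninterpreted symbol at some arguments, with no two in conflict. It *settles* an expression or assertion at a state if it has the entries needed to evaluate every subexpression. This takes at most one entry per symbol. Every table extends to an interpretation, so entailments hold between settled assertions.

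An entry h(i,a) = a′ with i < M *links* (i,a) to (i+1,a′). A colour y is *asserted* at (i,a) by a nonzero entry for G(i,a,y), or, when i = M, by an entry u(a) = y. It is *denied* there by an entry G(i,a,y) = 0. A table is *good* if:

- its links form disjoint paths, counting unlinked pairs as paths;
- no colour is both asserted and denied on one path;
- no colour is asserted on the path through (0,0).

Subsets of good tables are good, and no good table settles Sol as true. Moreover, a good table with fewer than M entries can be extended by any missing entry while staying good:

- For h(i,a) with i < M, choose a′ such that no entry mentions (i+1,a′).
- For G(i,a,y), choose 1 if y is asserted on the path through (i,a), and 0 otherwise.
- For u(a), choose a colour not yet mentioned. The path through (0,0) has too few links to contain (M,a).
- For any other entry, choose 0.

Let the *weight* of a proof be the sum of the sizes of its rule instances, each counted with its premises and conclusion. It is at most twice the size.

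*Claim.* Suppose π proves a triple about C, and a good table ρ settles its source as true at τ. If |ρ| + weight(π) ≤ M, then some good extension of ρ settles its target as true at some σ ≈_C τ.

We prove this by induction on π, following Lemma 3.1. After each use of the induction hypothesis we *trim* the table, keeping only ρ and the entries that settle the target just obtained. In every case below, the entries held beyond ρ number at most the size of the last rule instance. So there is always room to extend the table and to apply the induction hypothesis.

**Case of an axiom:** Settle E or e at τ, if present, and use the witness of Lemma 3.1.

**Case of consequence, a conditional or (RDisj):** Settle the sources of the premises at τ. One of them is true. Apply the induction hypothesis to that premise, trim, and settle the target of the conclusion.

**Case of substitution:** Settle the expressions of θ at τ. Apply the induction hypothesis at τθ, and reset the substituted variables. The same entries settle the substituted target.

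**Case of sequencing:** Apply the induction hypothesis to the premise whose source is given, trim, and apply it to the other premise.

**Case (Inv-Total):** Consider all pairs of a state σ ≈_C τ and a good extension of ρ that settles t, and settles P as true, at σ. There is such a pair with σ = τ. Choose one with the least value of t, discard the entries beyond ρ not needed for P and t, and settle B. If B were true, we could set n to the value of t and apply the induction hypothesis. Resetting n would give a pair with a smaller value of t. So B is false, as required.

**Case (Meas):** Argue in the same way with R in place of P and ¬P in place of B.

**Case (Var):** Settle e at τ. Minimise k over the states σ ≈_C τ and good extensions of ρ that settle R(k) as true at σ, and trim to the entries for R(k). If k > 0, the induction hypothesis with n = k−1 contradicts minimality. So k = 0.

This proves the claim. Suppose a triple solving Sol had a proof of weight at most M. Its source has no uninterpreted symbols, so we could apply the claim to the empty table and settle Sol as true. That is impossible. So the weight is at least 2^w. ∎

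The same argument works if measures may be lexicographically ordered tuples. The gap is therefore not caused by limiting a measure to one word.

The other classes in Figure 1 also give unconditional separations.

**Corollary 6.2.** *Consider quantifier-free proofs whose entailments hold at all widths.*

1. *TRHL proves a triple solving Sink₁. No such triple is provable in TRHL_var, in TRHL_bare, or in TRHL for a program without nested loops.*
2. *TRHL_bare proves a triple solving Sink₂. No such triple has an axiomatic or cyclic proof in THL or TRHL.*

*Proof.* The positive statements were shown in Theorems 3.2 and 3.4. All our upper bounds use the uninterpreted functions only by evaluating them, so they are black-box reductions. In the black-box model, PLS is not contained in PPADS [9, Corollary 1]. Nor is PPADS contained in CPLS, since the bijective pigeonhole problem lies in the first and not the second [11, §1.2]. ∎

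## 7 Conclusions and future work

For deterministic programs over words and quantifier-free assertions, we have found that:

- the two total logics have the same search problems, both axiomatically and cyclically;
- in each logic, cycles raise the class from PLS to CPLS, and no change of program removes the exponential cost of doing without them;
- the measure rule suggested by [3], once repaired, is strictly stronger in its search problems than the backward variant rule, but only through nested loops.

The restrictions matter. We claim nothing about quantified assertions over ℕ, which is the usual setting for relative completeness, or about the partial logics. The separations in Section 6 rely on uninterpreted functions.

The closest earlier result is due to Das [5], who showed that cyclic arithmetic proofs using Σₙ formulas yield exactly the Πₙ₊₁ consequences of Σₙ₊₁ induction. The idea that a cycle conceals a universal quantifier is his, and Theorems 4.3 and 5.2 can be read as bounded counterparts for program logics. Berardi and Tatsuta [2] separated cyclic from inductive provability in first-order logic with inductive definitions. Leigh and Wehr [14] and Shamkanov [17] translate cyclic arithmetical proofs into inductive ones, the latter by way of bounded quantifiers. Frenkel, McMillan, Padon and Shoham [7] compare proof systems for safety by the invariants they need for a given problem. To our knowledge, the search problems of Hoare-style systems have not been classified before, nor has a separation between their cyclic and axiomatic forms been shown to hold for all programs at once.

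We have taken the search classes and their separations from the works cited, the ranking theorem from [13, 1], and the adversary from [20]. The soundness of (Bare) rests on an observation used by Sipser [19]: a backward search from a halting configuration of a deterministic machine cannot cycle.

A natural next step is to add cyclic proofs of partial correctness as lemmas inside cyclic reverse proofs. We do not know whether that combination stays within CPLS.
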